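# A Short Proof of the Macroitem Theorem for the LP Relaxation of the Precedence Constrained Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dose, Furini and Locatelli expressed optimal primal and dual solutions of the Linear Programming (LP) relaxation of the Precedence Constrained Knapsack Problem in terms of the *optimal sequence of macroitems*. We give a short, self-contained proof of their theorem under the same assumptions: an acyclic precedence graph, positive weights, and a split macroitem of positive profit. The proof moves profit along the arcs so as to minimize a sum of squares, a device known from isotonic regression. The amounts moved are the dual flow, and the groups of items that end up equally efficient are the macroitems. No flow feasibility theorem, strong duality or parametric analysis is needed. The same flow also yields the breakpoints of the Lagrangian function and, when the graph is a forest, the correctness of the known contraction algorithms.

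**Keywords:** Precedence Constrained Knapsack Problem, Linear Programming relaxation, Macroitems, Least squares

## 1 Introduction

An instance of the *Precedence Constrained Knapsack Problem* (PCKP) consists of a directed acyclic graph $\mathcal G=(\mathcal I,\mathcal A)$ on the items $\mathcal I=\{1,\dots,n\}$, a profit $p_i$ of arbitrary sign and a weight $w_i>0$ for each item, and a capacity $c$ with $0<c<\sum_i w_i$. An arc $(i,j)$ means that packing $i$ requires packing $j$. The goal is a most profitable set of items that meets these requirements and weighs at most $c$. The data are usually integers, but here they may be real.

Without arcs, the *Linear Programming* (LP) relaxation is solved by packing the items in order of *efficiency*, that is, of profit per unit of weight. With arcs, an optimal solution can be built from the nested solutions of a parametric maximum closure problem, see [14] and [5, Proposition 3.1]. Dose, Furini and Locatelli [8, Theorem 3] recast this solution as a greedy packing of groups of items, called *macroitems*. They also gave matching dual solutions, which involve a flow inside each macroitem. We call their result the *macroitem theorem*. In scheduling, the underlying partition is known as the Sidney decomposition [15, 17].

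The argument of [8] goes from the partition to the flow. The optimal sequence of macroitems is constructed from the lattice of optimal closures and the breakpoints of their value function. A cut condition is then verified in each macroitem. Finally, the flow is supplied by the feasibility theorem for network flows (see [10] and [2, Theorem 6.12]), whose usual proof rests on the max-flow min-cut theorem.

In this paper we go from the flow to the partition. One least-squares problem gives the flows of all macroitems at once, and the optimal sequence is read off by sorting $n$ numbers. Its uniqueness and the strict decrease of its ratios come with it. The lattice, the breakpoints and the feasibility theorem all drop out. Beyond elementary algebra and one derivative, we use only that an acyclic graph has a topological order and that a continuous function attains its minimum on a nonempty compact set.

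The least-squares device is not new. The closest precedent is Fujishige's theorem [9], which recovers the density decomposition of a polymatroid from the level sets of its minimum-norm base (see also [11]). Our quadratic problem is the dual of weighted isotonic regression [3], whose link with closure problems is studied in [12]. Versions of this dual and of its optimality conditions on graphs appear in [16, Proposition 3] and [4, Lemma 2], where they are derived from general results of convex analysis. Nonnegative least squares is also a known route to Farkas' lemma [6], and we borrow the term *balanced flow* from a similar construction in [7]. Our contribution is to show that this device, taken as the starting point, proves the whole macroitem theorem in a few lines. None of the results just cited is used in the proofs.

The paper is organized as follows. Section 2 states the LP relaxation and its dual. Section 3 defines macroitems and obtains their optimal sequence from a balanced flow. Section 4 completes the proof of the macroitem theorem and treats the Lagrangian relaxation. Section 5, which is not needed for the main proof, applies the same flow to the forest algorithms of [8]. Section 6 concludes.

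## 2 The LP relaxation of the PCKP and its dual

The LP relaxation of the natural formulation, denoted by $\mathscr F_{\rm LP}$, is

$$\max_{\boldsymbol x\in[0,1]^{\mathcal I}}\Big\{\sum_{i\in\mathcal I}p_ix_i:\quad \sum_{i\in\mathcal I}w_ix_i\le c,\quad x_i\le x_j,\ \ (i,j)\in\mathcal A\Big\}. \tag{1}$$

A *flow* is any nonnegative vector $\boldsymbol\alpha\in\mathbb R^{\mathcal A}$. Its *net outflow* at item $i$ is

$$d_i(\boldsymbol\alpha):=\sum_{j:(i,j)\in\mathcal A}\alpha_{ij}-\sum_{j:(j,i)\in\mathcal A}\alpha_{ji}.$$

With this notation the dual of (1), denoted by $\mathscr F_{\rm D(LP)}$, is

$$\min_{\lambda\ge0,\ \boldsymbol\mu\ge\boldsymbol 0,\ \boldsymbol\alpha\ge\boldsymbol 0}\Big\{c\lambda+\sum_{i\in\mathcal I}\mu_i:\quad w_i\lambda+\mu_i+d_i(\boldsymbol\alpha)\ge p_i,\ \ i\in\mathcal I\Big\}. \tag{2}$$

Collecting terms arc by arc gives, for every $\boldsymbol z\in\mathbb R^{\mathcal I}$,

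$$\sum_{i\in\mathcal I}z_i\,d_i(\boldsymbol\alpha)=\sum_{(i,j)\in\mathcal A}\alpha_{ij}(z_i-z_j). \tag{3}$$

In particular, feasible solutions of (1) and (2) satisfy *weak duality*:

$$\sum_i p_ix_i\le\sum_i\big(w_i\lambda+\mu_i+d_i(\boldsymbol\alpha)\big)x_i\le c\lambda+\sum_i\mu_i .$$

## 3 Macroitems

### 3.1 Feasible and optimal sequences

The definitions in this subsection are those of [8]. For $\mathcal M\subseteq\mathcal I$, write $P(\mathcal M):=\sum_{i\in\mathcal M}p_i$ and $W(\mathcal M):=\sum_{i\in\mathcal M}w_i$.

**Definition 1.** A *macroitem* is a nonempty set $\mathcal M\subseteq\mathcal I$, and its *ratio* is $P(\mathcal M)/W(\mathcal M)$. An ordered partition $(\mathcal I_1,\dots,\mathcal I_k)$ of $\mathcal I$ into macroitems is a *feasible sequence* if, for each $r$, every arc that starts in $\mathcal I_r$ ends in $\mathcal I_1\cup\dots\cup\mathcal I_r$.

**Definition 2.** Write $\mathcal M\succ\mathcal M'$ if $\mathcal M$ has a larger ratio than $\mathcal M'$, or the same ratio and a larger weight. A feasible sequence is *optimal* if it is lexicographically maximal with respect to $\succ$ among the feasible sequences.

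**Definition 3.** For a feasible sequence, put $P_r:=P(\mathcal I_r)$ and $W_r:=W(\mathcal I_r)$. Let $h$ be the first index with $W_1+\dots+W_h>c$. Then $\mathcal I_h$ is the *split macroitem*, and $\tilde c:=c-\sum_{r<h}W_r\in[0,W_h)$ is the *residual capacity*.

### 3.2 Balanced flows

Think of $\alpha_{ij}$ as an amount of profit that item $i$ hands over to its prerequisite $j$. After these transfers, the efficiency of item $i$ is

$$y_i=y_i(\boldsymbol\alpha):=\frac{p_i-d_i(\boldsymbol\alpha)}{w_i}.$$

Summing $p_i=w_iy_i+d_i(\boldsymbol\alpha)$ over a set $\mathcal M$ of items gives

$$P(\mathcal M)=\sum_{i\in\mathcal M}w_iy_i+(\text{flow leaving }\mathcal M)-(\text{flow entering }\mathcal M). \tag{4}$$

**Definition 4.** A flow is *balanced* if every arc $(i,j)\in\mathcal A$ satisfies

$$y_i\le y_j,\qquad\text{with equality if }\alpha_{ij}>0. \tag{5}$$

**Proposition 1.** *A balanced flow exists.*

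*Proof.* We minimize $\Phi(\boldsymbol\alpha):=\sum_i w_i\,y_i(\boldsymbol\alpha)^2$ over all flows. To see that the minimum is attained, use acyclicity to number the items so that $i>j$ for every arc $(i,j)$. Then (3) with $z_i=i$ gives $\sum_{(i,j)}\alpha_{ij}\le\sum_i i\,d_i(\boldsymbol\alpha)$. On the nonempty closed set $\{\boldsymbol\alpha\ge\boldsymbol 0:\Phi(\boldsymbol\alpha)\le\Phi(\boldsymbol 0)\}$ the $y_i$ are bounded, hence so are the $d_i$, and hence so is $\boldsymbol\alpha$. This set is therefore compact, and a minimizer exists.

At a minimizer, the derivative $\partial\Phi/\partial\alpha_{ij}=2(y_j-y_i)$ is nonnegative, because $\alpha_{ij}$ can be increased. It is zero if $\alpha_{ij}>0$, because $\alpha_{ij}$ can then also be decreased. This is (5). □

The next result shows that the macroitems are the groups of equally efficient items.

**Proposition 2.** *Given a balanced flow, let $\lambda_1>\dots>\lambda_k$ be the distinct values of the $y_i$, and let $\mathcal I_r:=\{i:y_i=\lambda_r\}$. Then $(\mathcal I_1,\dots,\mathcal I_k)$ is the unique optimal sequence, arcs between different macroitems carry no flow, and $P_r/W_r=\lambda_r$ for all $r$.*

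*Proof.* By (5), the sequence is feasible and arcs between different macroitems carry no flow. Hence (4) gives $P_r=\lambda_rW_r$.

Take any other feasible sequence. Let $r$ be the first position where it differs from ours, and let $\mathcal M\ne\mathcal I_r$ be its macroitem in that position. Then $\mathcal M\subseteq\mathcal I_r\cup\dots\cup\mathcal I_k$. Every arc leaving $\mathcal M$ ends in $\mathcal I_1\cup\dots\cup\mathcal I_{r-1}$, and so carries no flow. By (4),

$$P(\mathcal M)\le\sum_{i\in\mathcal M}w_iy_i\le\lambda_rW(\mathcal M), \tag{6}$$

and the second inequality is strict unless $\mathcal M\subseteq\mathcal I_r$. Thus either the ratio of $\mathcal M$ is smaller than $\lambda_r$, or it equals $\lambda_r$ and $\mathcal M$ is a proper subset of $\mathcal I_r$. In both cases $\mathcal I_r\succ\mathcal M$, so our sequence is lexicographically larger than the other one. □

## 4 Optimal Solutions of $\mathscr F_{\rm LP}$

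We can now prove the macroitem theorem. What remains is a comparison of objective values, which is the same as in [8].

**Theorem 1** ([8, Theorem 3]). *Let $(\mathcal I_1,\dots,\mathcal I_k)$ be the optimal sequence, and suppose that its split macroitem $\mathcal I_h$ has positive profit. Then there is a flow $\boldsymbol\alpha$ such that*

$$\begin{aligned}
\alpha_{ij}&=0 &&\text{if $i$ and $j$ lie in different macroitems},\\
d_i(\boldsymbol\alpha)&=p_i-w_i\frac{P_r}{W_r} &&\text{for } i\in\mathcal I_r,\ \ r=1,\dots,k.
\end{aligned} \tag{7}$$

*Define, for each $r$ and each $i\in\mathcal I_r$,*

$$x_i=\begin{cases}1,&r<h,\\ \tilde c/W_h,&r=h,\\ 0,&r>h,\end{cases}\qquad
\lambda=\frac{P_h}{W_h},\qquad
\mu_i=\begin{cases}w_i\Big(\dfrac{P_r}{W_r}-\dfrac{P_h}{W_h}\Big),&r<h,\\[2mm] 0,&r\ge h.\end{cases} \tag{8}$$

*Then $\boldsymbol x$ is optimal for $\mathscr F_{\rm LP}$, and $(\lambda,\boldsymbol\mu,\boldsymbol\alpha)$ is optimal for $\mathscr F_{\rm D(LP)}$ for every flow $\boldsymbol\alpha$ satisfying (7). The common optimal value is $\sum_{r<h}P_r+P_h\,\tilde c/W_h$.*

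*Proof.* By Propositions 1 and 2, a balanced flow exists and satisfies (7), and the ratios $\lambda_r=P_r/W_r$ are strictly decreasing.

The vector $\boldsymbol x$ lies in $[0,1]^{\mathcal I}$ and has total weight $c$. It satisfies the precedence constraints because it is constant on macroitems and nonincreasing along a feasible sequence.

Let $\boldsymbol\alpha$ be any flow satisfying (7). We have $\lambda=\lambda_h>0$ and $\boldsymbol\mu\ge\boldsymbol 0$. For $i\in\mathcal I_r$,

$$w_i\lambda+\mu_i+d_i(\boldsymbol\alpha)=w_i\max\{\lambda_h,\lambda_r\}+p_i-w_i\lambda_r\ge p_i,$$

so $(\lambda,\boldsymbol\mu,\boldsymbol\alpha)$ is dual feasible. Finally,

$$c\lambda+\sum_i\mu_i=c\lambda_h+\sum_{r<h}(P_r-\lambda_hW_r)=\sum_{r<h}P_r+\lambda_h\tilde c=\sum_ip_ix_i. \tag{9}$$

Both solutions are optimal by weak duality. □

**Example.** Take four items of unit weight with $\boldsymbol p=(-1,7,0,4)$, the arcs $(2,1),(3,1),(4,2),(4,3)$, and $c=3$. The flow with $\alpha_{21}=4$, $\alpha_{43}=2$ and zero elsewhere gives $\boldsymbol y=(3,3,2,2)$, so it is balanced. The optimal sequence is therefore $(\{1,2\},\{3,4\})$. Formula (8) gives $\boldsymbol x=(1,1,\frac12,\frac12)$, $\lambda=2$ and $\boldsymbol\mu=(1,1,0,0)$, and both objective values equal $8$.

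**Remark 1.** Call a set of items *closed* if no arc leaves it. The fact about flows that is quoted in [8] is the following. If $\sum_ib_i=0$ and $\sum_{i\in\mathcal M}b_i\le0$ for every closed set $\mathcal M$ of an acyclic graph, then some flow has net outflows $b_i$. This is a special case of Theorem 1. Indeed, for $w_i=1$, $p_i=b_i+1$ and $c=\frac12$, the optimal sequence is $(\mathcal I)$, and (7) reads $d_i(\boldsymbol\alpha)=b_i$. So the argument above proves this fact along the way.

The results of [8] on the Lagrangian relaxation also follow from (4). For $\lambda\in\mathbb R$, let $u(\lambda)$ be the maximum of $P(\mathcal M)-\lambda W(\mathcal M)$ over all closed sets $\mathcal M$, including the empty set.

**Corollary 1** (cf. [8, Theorems 2 and 4]). *In the notation of Proposition 2,*

$$u(\lambda)=\sum_{r=1}^kW_r\max\{\lambda_r-\lambda,0\},$$

*so the breakpoints of $u$ are $\lambda_1,\dots,\lambda_k$. The smallest and largest closed sets attaining $u(\lambda)$ are $\{i:y_i>\lambda\}$ and $\{i:y_i\ge\lambda\}$. If $P_h>0$, then $\lambda_h$ minimizes $c\lambda+u(\lambda)$ over $\lambda\ge0$, and the minimum is the optimal value of $\mathscr F_{\rm LP}$.*

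*Proof.* For a closed set $\mathcal M$, (4) gives

$$P(\mathcal M)-\lambda W(\mathcal M)\le\sum_{i\in\mathcal M}w_i(y_i-\lambda)\le\sum_{i\in\mathcal I}w_i\max\{y_i-\lambda,0\}.$$

Equality requires $\mathcal M$ to lie between the two stated sets. Both of them are closed and receive no flow, so both give equality. The slope of $c\lambda+u(\lambda)$ is $c-\sum_{r:\lambda_r>\lambda}W_r$, which is negative to the left of $\lambda_h$ and nonnegative to its right. The value at $\lambda_h$ is (9). □

## 5 Computing the optimal sequence on directed forests

Suppose now that the undirected graph underlying $\mathcal G$ is a forest. The algorithms and running times in this section are those of [8], and only their justification is different. For rooted trees, the merging rule goes back to [1, 13].

### 5.1 Notation

An item is *final* if no arc leaves it. Let $F_i$ be the set of items reachable from $i$, including $i$ itself. For an arc $a=(i,j)$, let $F_a:=F_i\setminus F_j$. Since there are no undirected cycles, $F_i$ is the disjoint union of $\{i\}$ and the sets $F_j$ with $(i,j)\in\mathcal A$. In terms of indicator vectors,

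$$\chi(\{i\})=\chi(F_i)-\sum_{j:(i,j)\in\mathcal A}\chi(F_j). \tag{10}$$

It follows that $a$ is the only arc leaving $F_a$. The *candidates* are the sets $F_a$ and the singletons of final items. We denote the largest ratio of a candidate by $\theta$.

### 5.2 The contraction algorithms

Fix a balanced flow and keep the notation of Proposition 2. The flow is used only in the analysis.

**Proposition 3** (cf. [8, Propositions 5 and 6]). *Let $\mathcal G$ be a directed forest.*

1. *If $a=(i,j)$ and $F_a$ has ratio $\theta$, then $y_i=y_j$.*
2. *If a final item $g$ has ratio $\theta$, then $y_g=\lambda_1=\theta$ and no flow enters $g$.*
3. *If no set $F_a$ has ratio $\theta$, then $\mathcal I_1$ is the set of final items of ratio $\theta$.*

*Proof.* Let $T$ be a connected component of the subgraph induced by $\mathcal I_1$. It is closed and receives no flow, so it contains a final item $f$ and has ratio $\lambda_1$ by (4). Summing (10) over $T$ expresses $\chi(T)$ with one term $\chi(F_v)$ for each item $v$ of $T$ and one term $-\chi(F_j)$ for each arc $(i,j)$ of $T$.

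Root $T$ at $f$, and pair each item $v\ne f$ with the arc $a$ joining it to its parent. The two terms of a pair cancel if $a$ enters $v$, and add up to $\chi(F_a)$ if $a$ leaves $v$. Hence $T$ is partitioned into $\{f\}$ and some sets $F_a$. Its ratio is thus a weighted average of ratios of candidates, and $\lambda_1\le\theta$.

1. If $y_i<y_j$, then $y_i<\lambda_1$ and no flow leaves $F_a$. By (4), $P(F_a)<\lambda_1W(F_a)\le\theta W(F_a)$, a contradiction.
2. We have $\theta+(\text{flow entering }g)/w_g=y_g\le\lambda_1\le\theta$.
3. Here $\theta$ is attained by a final item. By part 2, all such items lie in $\mathcal I_1$, and $\lambda_1=\theta$. The partition of a component $T$ then contains no set $F_a$, since that would bring its ratio below $\theta$. So each $T$ is a single final item of ratio $\theta$. □

Algorithm 1 of [8] repeats the following step until no item is left. If some $F_a$ has ratio $\theta$, it contracts $a$, adding the profits and the weights of its two ends. Otherwise it deletes the final items of ratio $\theta$ and outputs the original items merged into them as the next macroitem.

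**Theorem 2** (cf. [8, Theorems 5, 7 and 8]). *On a directed forest, this algorithm computes the optimal sequence in $O(n^2)$ operations. If all out-degrees are at most one, or all in-degrees are at most one, the sequence can be computed in $O(n\log n)$ operations.*

*Proof.* By Proposition 3, each step contracts an arc with $y_i=y_j$ or deletes the current first macroitem. In the first case, profits, weights and net outflows add up, so the merged item inherits the common value of $y$. In the second case, the arcs between deleted and remaining items carry no flow. Either way we are left with a forest on which the remaining flow is balanced and gives the same values $y_i$. The output is therefore $\mathcal I_1,\dots,\mathcal I_k$. There are at most $n$ steps, and in each of them (10) gives the ratios of all candidates in $O(n)$ operations.

If all out-degrees are at most one, the candidates are exactly the singletons, and contractions and deletions preserve this property. Keep the items in a heap ordered by ratio, and repeatedly take the top one. If it is not final, contract its outgoing arc. If it is final, record its ratio and delete it. By parts 1 and 2 of Proposition 3, the values $y_i$ never change and are recorded in nonincreasing order. Grouping equal values gives the optimal sequence. Each step takes a constant number of heap operations, and of union–find operations to track the merged items, each costing $O(\log n)$.

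If all in-degrees are at most one, reverse the arcs and negate the profits. The same flow is balanced in the new instance, with $\boldsymbol y$ replaced by $-\boldsymbol y$. The previous case then gives the optimal sequence in reverse order. □

## 6 Conclusion

The macroitem theorem follows from two facts: a flow minimizing $\sum_iw_iy_i^2$ is balanced, and the level sets of its efficiencies form the optimal sequence. Once profit has been moved by such a flow, sorting the items by efficiency and treating ties as one block respects every precedence constraint. This explains why the greedy solution of the classical knapsack relaxation carries over to the PCKP.

The main proof is an existence argument and does not give a faster algorithm for general acyclic graphs. Condition (5), however, can be checked in linear time and certifies the whole optimal sequence. It may therefore help in the analysis of algorithms for classes of graphs beyond forests.

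## References

[1] D. Adolphson and T. C. Hu. Optimal linear ordering. *SIAM Journal on Applied Mathematics*, 25(3):403–423, 1973.

[2] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice-Hall, 1993.

[3] R. E. Barlow and H. D. Brunk. The isotonic regression problem and its dual. *Journal of the American Statistical Association*, 67(337):140–147, 1972.

[4] X. Chen, X. Li, and Y. Su. An active-set based recursive approach for solving convex isotonic regression with generalized order restrictions. arXiv:2304.00244, 2023.

[5] R. Chicoisne, D. Espinoza, M. Goycoolea, E. Moreno, and E. Rubio. A new algorithm for the open-pit mine production scheduling problem. *Operations Research*, 60(3):517–528, 2012.

[6] A. Dax. An elementary proof of Farkas' lemma. *SIAM Review*, 39(3):503–507, 1997.

[7] N. R. Devanur, C. H. Papadimitriou, A. Saberi, and V. V. Vazirani. Market equilibrium via a primal–dual algorithm for a convex program. *Journal of the ACM*, 55(5), 2008.

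[8] V. Dose, F. Furini, and M. Locatelli. Optimal macroitem sequences in the precedence constrained knapsack problem. arXiv:2606.22018, June 2026. Statement numbers refer to this version. A later version is listed on Optimization Online as *Parametric maximum closure on precedence forests*.

[9] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2):186–196, 1980.

[10] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7(2):1073–1082, 1957.

[11] E. Harb, K. Quanrud, and C. Chekuri. Convergence to lexicographically optimal base in a (contra)polymatroid and applications to densest subgraph and tree packing. arXiv:2305.02987, 2023.

[12] D. S. Hochbaum and M. Queyranne. Minimizing a convex cost closure set. *SIAM Journal on Discrete Mathematics*, 16(2):192–207, 2003.

[13] W. A. Horn. Single-machine job sequencing with treelike precedence ordering and linear delay penalties. *SIAM Journal on Applied Mathematics*, 23(2):189–202, 1972.

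[14] H. Lerchs and I. Grossmann. Optimum design of open-pit mines. *CIM Bulletin*, 58:47–54, 1965.

[15] F. Margot, M. Queyranne, and Y. Wang. Decompositions, network flows, and a precedence constrained single-machine scheduling problem. *Operations Research*, 51(6):981–992, 2003.

[16] V. Pastukhov. A generalized lasso formulation of weighted and regularized (nearly-)isotonic regression on graphs. arXiv:2611.04018, 2026.

[17] J. B. Sidney. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research*, 23(2):283–298, 1975.
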